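# On the finite-size bias and fluctuations of random feature classifiers with smooth odd activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Replica formulas for the train and test errors of random feature classifiers are derived at infinite size, yet they describe small simulations very well. We prove a second-order version of the formula of d'Ascoli, Gabrié, Sagun and Biroli for structured data. We consider Gaussian inputs and a Gaussian teacher with general bounded covariances, label flips, a smooth odd activation with a nonzero linear part, a smooth convex loss with nonzero slope at the origin, and a ridge penalty bounded away from zero. The sample size $N$ is proportional to the dimension and to the width.

We show that the expected errors lie within $N^{-1+\varepsilon}$ of the replica prediction, and that the exponent $1$ is optimal over this class. We also prove a joint central limit theorem for the two errors, centered at the replica prediction, with a closed-form covariance. The main tool is a Gaussian equivalence theorem accurate to $N^{-1+\varepsilon}$. The results cover tanh features with logistic or square loss.

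## 1 Introduction

A learning curve computed by statistical physics describes an infinitely large system. An experiment has a finite size, and each of its points comes with an error bar. To compare the two, one needs to know how far the average experiment lies from the curve, and how widely single runs scatter.

D'Ascoli, Gabrié, Sagun and Biroli [1] used the replica method to compute the limiting errors of a random feature model [2] trained with a convex loss on block-structured data. They found close agreement with simulations at dimension $100$. Universality theorems [6, 9] now give a rigorous basis to limits of this kind. For non-quadratic losses, however, the best rate known to us is $N^{-1/2}$ up to logarithms [6]. This is as large as the fluctuations themselves, so it cannot separate a systematic error from noise.

We address three questions in the model of [1]:

- (i) How large is the bias of the replica formula?
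- (ii) What is the law of the errors around it?
- (iii) To what precision can nonlinear features be replaced by Gaussian ones?

For (i), we exploit a parity cancellation that removes the $N^{-1/2}$ terms from the averaged cavity equations. For (ii), we linearize these equations and obtain a recursion for the moments. For (iii), we show that both answers are the same for the nonlinear model and for its Gaussian equivalent.

**Contributions.** Theorem 1 in Section 3 bounds the bias of both errors by $N^{-1+\varepsilon}$. It also proves their joint asymptotic normality at scale $N^{-1/2}$, with convergence of all moments and an explicit variance. Section 4 shows that the bias exponent cannot be improved in general. It also shows that the variance of the test error is strictly positive under a mild non-degeneracy condition.

**Scope.** We work in the proportional regime, under assumptions (A1)–(A3) below. They include all the synthetic settings in the main text of [1]. They exclude the ReLU activation, the hinge loss and vanishing regularization.

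## 2 Related Work

Random feature regression was solved for isotropic inputs in [3] and for anisotropic inputs in [10]. For general convex losses, the replica computation of [4] and its anisotropic version [1] rest on Gaussian equivalence [5]. The resulting Gaussian models were solved rigorously in [7, 8]. Universality of empirical risk minimization was proved in [6, 9], and its limitations are studied in [11, 12]. These works concern the leading order of the errors.

The closest quantitative result is that of Hu and Lu [6], for isotropic inputs and odd activations. They compare smooth functions of the optimal objective in the nonlinear and Gaussian models with error $\mathrm{polylog}(N)/\sqrt N$, and obtain convergence of the test error without a rate. They allow more general penalties and need fewer derivatives than we do. For the square loss, see also the non-asymptotic equivalents of [13] and the finite-width corrections of [14].

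Fluctuations have mostly been studied for other quantities or for linear models. A central limit theorem for the risk of minimum-norm least squares is given in [15]. Louart [16] uses a second-order leave-one-out expansion to prove normality of linear functionals of a regularized estimator, standardized by their own mean and variance. Park and Lee [17] obtain a normal limit for the error of a risk estimator in logistic regression, and [18] studies the variance of cross-validation. The fluctuations in [19] are those of the predictor rather than of its risk. We know of no earlier bias bound below $N^{-1/2}$, or limit law for the errors, for nonlinear random features with a non-quadratic loss.

Several of our tools are borrowed. The leave-one-out analysis follows [20, 6, 16]. The tilted objective and the removal of one feature come from [6]. The recursion on moments is modeled on Talagrand's treatment of overlaps [21], and the iterated covariance identity belongs to the Malliavin–Stein method [22]. Our stability argument is inspired by Hilbert-space formulations such as [23]. Two-resolvent equivalents like the one we derive appear in [24].

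## 3 A solvable model at finite size

**Random feature model.** Let $F\in\mathbb R^{P\times D}$ have independent $\mathcal N(0,1)$ entries, and set $z(x)=\sigma(Fx/\sqrt D)$. The weights $\hat w$ minimize

$$
L(w)=\epsilon_t(w)+\frac\lambda2\|w\|^2,\qquad \epsilon_t(w)=\frac1N\sum_{\mu=1}^N\ell\big(y_\mu,w\cdot z(x_\mu)\big).
$$

This is the problem of [1] after rescaling the weights and the ridge parameter.

**Structured data.** The inputs $x_\mu\sim\mathcal N(0,\Sigma_x)$, the teacher $\beta\sim\mathcal N(0,\Sigma_\beta)$ and $F$ are independent. The label $y_\mu$ is $\operatorname{sign}(\beta\cdot x_\mu)$, flipped independently with probability $\Delta\in[0,1]$. We study the random variables

$$
\epsilon_t=\epsilon_t(\hat w),\qquad \epsilon_g=\mathbb P_x\big(\operatorname{sign}(\hat w\cdot z(x))\ne\operatorname{sign}(\beta\cdot x)\big).
$$

Write $\overline{\operatorname{tr}}=D^{-1}\operatorname{tr}$ and $r=\overline{\operatorname{tr}}\,\Sigma_x$. For $\xi\sim\mathcal N(0,1)$, put

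$$
\kappa_1=\mathbb E\,\sigma'(\sqrt r\xi),\qquad \kappa_\star^2=\mathbb E\,\sigma(\sqrt r\xi)^2-r\kappa_1^2 .
$$

The *Gaussian equivalent model* replaces $z(x)$ by $\kappa_1Fx/\sqrt D+\kappa_\star g'$, with a fresh $g'\sim\mathcal N(0,I_P)$ for every input.

We fix $\sigma$, $\ell$ and a constant $C_0$, and assume the following. Primes on $\ell$ refer to its second argument.

- **(A1)** $N/D$, $P/D$ and $\lambda$ lie in $[1/C_0,C_0]$. Moreover $\|\Sigma_x\|,\|\Sigma_\beta\|\le C_0$ and $\overline{\operatorname{tr}}(\Sigma_x\Sigma_\beta)\ge1/C_0$.
- **(A2)** $\sigma$ is odd and smooth, each derivative of order at least $1$ is bounded, and $|\kappa_1|\ge1/C_0$.
- **(A3)** $\ell(\pm1,\cdot)$ is convex and smooth, each derivative of order at least $2$ is bounded, and $\ell'(\pm1,0)\ne0$.

The two covariances need not have a block structure, and need not commute.

**The replica prediction.** Let $p=(M,Q,V)$ with $Q>M^2$ and $V>0$, and put $S=\sqrt{Q-M^2}$. Take independent standard Gaussians $s,\xi$. Let $y$ be $\operatorname{sign}(s)$ flipped with probability $\Delta$, and let $h=Ms+S\xi$. Define three functions of $(y,h,V)$ by

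$$
u=\arg\min_{u}\Big[\ell(y,u)+\frac{(u-h)^2}{2V}\Big],\qquad a=-\ell'(y,u),\qquad \gamma=\frac{\ell''(y,u)}{1+V\ell''(y,u)}. \tag{1}
$$

Thus $u=h+Va$ and $\gamma=-\partial_ha$. Let $\Psi(p)$ be the expectation of the minimum in (1), and let $T(p)=\mathbb E\,\ell(y,u)$.

The data structure enters through two functions. For $\omega\ge0$, put $\alpha=\omega\kappa_1^2/(\lambda+\omega\kappa_\star^2)$, and let $m\ge0$ be the unique solution of

$$
m+\alpha\,\overline{\operatorname{tr}}\big[m\Sigma_x(I+m\Sigma_x)^{-1}\big]=\alpha P/D. \tag{2}
$$

Set $\Pi=(I+m\Sigma_x)^{-1}$, $\Theta=\Sigma_x^{1/2}\Sigma_\beta\Sigma_x^{1/2}/\overline{\operatorname{tr}}(\Sigma_x\Sigma_\beta)$ and $\varpi=\overline{\operatorname{tr}}(\Theta\Pi)$. Define

$$
f(\omega)=\frac{1-\varpi}{\omega},\qquad \tau(\omega)=\frac1{N\omega}\Big(P-\lambda\,\frac{P-D+\operatorname{tr}\Pi}{\lambda+\omega\kappa_\star^2}\Big). \tag{3}
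$$

Here and below, quotients by $\omega$ are extended smoothly to $\omega=0$. Write $f_k=(-1)^{k-1}f^{(k-1)}(\hat V)/(k-1)!$, and define $\tau_k$ likewise. The saddle-point equations are

$$
\begin{aligned}
\hat V&=\mathbb E\gamma, & \hat m&=\mathbb E[sa]+M\,\mathbb E\gamma, & \hat q&=\mathbb Ea^2,\\
V&=\tau_1, & M&=\hat mf_1, & Q&=\hat m^2f_2+\hat q\tau_2 .
\end{aligned}\tag{4}
$$

With $\hat p=(\hat m,-\hat V/2,\hat q/2)$ and $\Xi(\hat p)=\frac12\hat m^2f(\hat V)+\frac12\hat q\,\tau(\hat V)$, they read $\hat p=-\nabla\Psi(p)$ and $p=\nabla\Xi(\hat p)$.

To treat both errors together, fix $n_g,n_t\in[-1,1]$ and put

$$
\epsilon=n_g\epsilon_g+n_t\epsilon_t,\qquad \epsilon^{\rm th}(p)=\frac{n_g}\pi\arccos\frac M{\sqrt Q}+n_tT(p). \tag{5}
$$

These are the error formulas of [1], with the teacher variance normalized to one. We have written the saddle-point equations in the compact form of [8], and we derive them from scratch.

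**The variance.** At a solution $p^*$ of (4), define the responses

$$
\big(\dot{\hat m},-\tfrac12\dot{\hat V},\tfrac12\dot{\hat q}\big)=\dot{\hat p}=-(I+\Psi''\Xi'')^{-1}\nabla\epsilon^{\rm th},\qquad (\dot M,\dot Q,\dot V)=\Xi''\dot{\hat p}, \tag{6}
$$

where $\Psi''$ and $\Xi''$ are the $3\times3$ Hessians. Put $\dot S=(\dot Q/2-M\dot M)/S$ and

$$
Y=n_t\,\ell(y,u)-a(\dot Ms+\dot S\xi)-\tfrac12\dot Va^2 .
$$

The contribution of the training set is

$$
\begin{aligned}
\mathcal V_{\rm data}={}&\operatorname{Var}Y+\hat q\Big(\dot{\hat m}^2f_2-2\hat m\dot{\hat m}\dot{\hat V}f_3+\hat m^2\dot{\hat V}^2f_4-\dot M^2-\dot S^2\Big)\\
&-\tfrac14\dot{\hat q}^2\tau_2+\tfrac12\hat q^2\dot{\hat V}^2\tau_4 .
\end{aligned}\tag{7}
$$

For the teacher and the features, let $m',\Pi',\varpi'$ correspond to a second argument $\omega'$, and set

$$
\mathcal C(\omega,\omega')=\frac{2N}{D\omega\omega'}\left\{\overline{\operatorname{tr}}\big[\Theta(\Pi-\varpi)\Theta(\Pi'-\varpi')\big]+\frac{mm'\,\big[\overline{\operatorname{tr}}(\Theta\Sigma_x\Pi\Pi')\big]^2}{P/D-mm'\,\overline{\operatorname{tr}}(\Sigma_x^2\Pi\Pi')}\right\}. \tag{8}
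$$

With the operator $\mathcal D_\omega=\hat m\dot{\hat m}+\frac12\hat m^2\dot{\hat V}\,\partial_\omega$, their contribution is

$$
\mathcal V_{\rm teacher}=\mathcal D_\omega\mathcal D_{\omega'}\,\mathcal C\,\big|_{\omega=\omega'=\hat V}. \tag{9}
$$

**Main analytical result.**

> **Theorem 1.** Assume (A1)–(A3).
>
> 1. The system (4) has a unique solution $p^*$ with $Q>M^2$ and $V>0$. The inverse in (6) exists and is uniformly bounded. Both $\mathcal V_{\rm data}$ and $\mathcal V_{\rm teacher}$ are nonnegative.
> 2. With $\epsilon^*=\epsilon^{\rm th}(p^*)$, for every $\varepsilon>0$,
> $$|\mathbb E\,\epsilon-\epsilon^*|\le CN^{-1+\varepsilon}.$$
> 3. With $\mathcal V=\mathcal V_{\rm data}+\mathcal V_{\rm teacher}$, for every integer $k\ge1$ and every $\varepsilon>0$,
> $$\Big|\mathbb E\big[N^{k/2}(\epsilon-\epsilon^*)^k\big]-\mathcal V^{k/2}\,\mathbb E\xi^k\Big|\le CN^{-1/4+\varepsilon}.$$
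>
> The constants depend only on $C_0,\sigma,\ell,\varepsilon$ and $k$. The same statements, with the same $\epsilon^*$ and $\mathcal V$, hold for the Gaussian equivalent model.

The variance $\mathcal V$ is a quadratic form in $(n_g,n_t)$. Along any sequence of problems on which this form converges, the method of moments shows that $\sqrt N(\epsilon_g-\epsilon_g^*,\epsilon_t-\epsilon_t^*)$ converges in law to the centered Gaussian vector with that covariance.

**Steps of the analysis.** The proof is in Appendix A. We first establish Gaussian equivalence to precision $N^{-1+\varepsilon}$ for a fixed delocalized weight vector. We then compute the effect of one sample to the same precision. This gives the saddle-point equations together with their noise terms, from which we obtain $\mathcal V_{\rm data}$. A random matrix computation gives $\mathcal V_{\rm teacher}$.

## 4 Effect of data structure and loss function at finite size

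**Validity of Gaussian equivalence.** By Theorem 1, the mean errors of the nonlinear and Gaussian models differ by $O(N^{-1+\varepsilon})$. The next example shows that neither this exponent nor the one in part 2 can be improved under (A1)–(A3).

> **Proposition 2.** Take $\sigma=\sin$, $\ell(y,u)=-yu$, $\Sigma_x=\Sigma_\beta=I$ and $\Delta=1/2$. Under (A1),
> $$\mathbb E\epsilon_t-\epsilon_t^*=\frac{2P}{e^2\lambda ND}+O(N^{-2}),$$
> whereas $\mathbb E\epsilon_t=\epsilon_t^*$ in the Gaussian equivalent model.

*Proof.* Here $\hat w=(\lambda N)^{-1}\sum_\mu y_\mu z(x_\mu)$ and $\epsilon_t=-\lambda\|\hat w\|^2$. Hence $\mathbb E\epsilon_t=-\frac P{\lambda N}\mathbb E z_1(x)^2$.

In (4) we have $a=y$ and $\hat V=0$, so $\epsilon_t^*=-\tau(0)=-\frac P{\lambda N}(\kappa_1^2+\kappa_\star^2)$. This is exact for the Gaussian model. For the nonlinear model, $\kappa_1^2+\kappa_\star^2=\frac12(1-e^{-2})$, while $\mathbb Ez_1(x)^2=\frac12\big(1-(1+4/D)^{-D/2}\big)$. Expanding in $1/D$ gives the claim. ∎

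**The fluctuations of the test error do not vanish.** Formula (7) contains terms of both signs, so strict positivity needs an argument. It is given in Appendix A.8.

> **Proposition 3.** In addition to (A1)–(A3), assume $\Sigma_x,\Sigma_\beta\succeq I/C_0$, $\Delta\le\frac12-\frac1{C_0}$, and $\ell'(1,u)<\ell'(-1,u)$ for all $u$. Then for $(n_g,n_t)=(1,0)$, the variance $\mathcal V$ is bounded below by a positive constant depending only on $C_0,\sigma,\ell$.

The logistic and square losses satisfy this condition. Under these assumptions a single run deviates from the replica test error at the exact order $N^{-1/2}$. In an average of $N^{1-\varepsilon}$ independent runs, the bias is still negligible compared with the standard error.

**Effect of data structure.** Consider the two-block model of [1], with block fractions $\phi_i$ and input variances $\sigma_{x,i}$. Let $\rho_i$ be proportional to $\phi_i\sigma_{x,i}\sigma_{\beta,i}$, with $\rho_1+\rho_2=1$. The first term in the braces of (8) becomes

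$$
\frac{\rho_1^2\rho_2^2}{\phi_1\phi_2}\,\mathsf d(\omega)\,\mathsf d(\omega'),\qquad \mathsf d(\omega)=\frac1{1+m\sigma_{x,1}}-\frac1{1+m\sigma_{x,2}} .
$$

This term vanishes for isotropic inputs. It reflects how the teacher's weight is divided between the blocks in a given run. Its prefactor is large when a small block carries a sizeable share of the signal, but not all of it.

## 5 Conclusion

For smooth odd activations, smooth convex losses and a positive ridge penalty, the replica formula of [1] gives the mean errors up to $N^{-1+\varepsilon}$. The same saddle point determines their Gaussian fluctuations.

We have not identified the coefficient of $1/N$ in general. Our cancellations use the oddness of $\sigma$, and we leave open what happens for activations such as ReLU.

## A Analytical derivations

### A.1 Outline

**Setup and notations.** Write $x=\Sigma_x^{1/2}g$ with $g$ standard Gaussian. Let $W=F\Sigma_x^{1/2}/\sqrt D$, with rows $W_i$, and put

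$$
\vartheta=\frac{\Sigma_x^{1/2}\beta}{\sqrt{\operatorname{tr}\Sigma_x\Sigma_\beta}}\sim\mathcal N(0,\Theta/D),\qquad \theta=\frac\vartheta{\|\vartheta\|},\qquad J=I-\theta\theta^\top .
$$

A sample has features $z=\sigma(Wg)$ and teacher field $s=\theta\cdot g$. Let $Z$ be the $N\times P$ feature matrix, and define

$$
\Omega=\mathbb E_g\,zz^\top,\qquad K=\operatorname{diag}\big(\mathbb E_g\sigma'(W_i\cdot g)\big),\qquad c=\mathbb E_g[sz]=KW\theta .
$$

The Bessel and Poincaré inequalities give $cc^\top\preceq KWW^\top K\preceq\Omega\preceq C\|W\|^2I$.

We write $\langle B\rangle=N^{-1}\operatorname{tr}B$, and $\odot$ for the entrywise product. The letters $v$ and $B$ denote deterministic vectors and matrices of bounded norm, and all estimates are uniform in them.

We write $A\prec\rho$, or $A=O_\prec(\rho)$, if $\|A\|_{L^k}\le C_{k,\varepsilon}N^\varepsilon\rho$ for all $k$ and $\varepsilon>0$. This relation is preserved by products, conditional expectations and maxima over polynomially many terms. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-k})$ for every $k$.

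We use two standard inequalities.

- **(P)** If $\varphi$ is a function of a standard Gaussian vector and $\|\nabla\varphi\|\prec\rho$, then $\varphi-\mathbb E\varphi\prec\rho$. This is the $L^k$ Poincaré inequality [25].
- **(B)** Let $O$ be a function of the $N$ samples. If, for each $\mu$, it is within $O_\prec(1/N)$ of a variable that does not involve sample $\mu$, then $O-\mathbb EO\prec N^{-1/2}$. This is Burkholder's inequality for the Doob martingale.

**The tilted problem.** Fix a bounded deterministic $(t_1,t_2,t_3)$, and put

$$
X(w)=t_1\,c\cdot w+t_2\,w^\top\Omega w+t_3\,\epsilon_t(w),\qquad \mathsf x(p)=t_1M+t_2Q+t_3T(p).
$$

We minimize $L_\eta=L+\eta X$ for $\eta\in\{0,N^{-1/4}\}$. When $\|W\|\le C$ and $N$ is large, $L_\eta$ is $\lambda/2$-strongly convex. Deleting a sample means deleting its term while keeping the factor $1/N$.

> **Lemma A1.** W.o.p., $\|W\|\le C$, $\|Z\|\le C\sqrt N$, and
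> $$\|W\theta\|_\infty+\max_{i,j}|W_i\cdot W_j-r\delta_{ij}|\le C\log N/\sqrt N .$$
> Moreover, w.o.p. the minimizer $w$ of $L_\eta$, with all samples or with any one deleted, is *flat*:
> $$\|w\|\le C,\qquad \|w\|_\infty+\|WW^\top w\|_\infty\le C\log N/\sqrt N .$$

*Proof.* The bounds on $W$ are standard [26]. Given $W$, the rows of $Z$ are independent, centered, Lipschitz functions of Gaussian vectors. The norm bound for matrices with sub-Gaussian rows [26] therefore applies to $Z$, and also to the matrix of the $g_\mu$. Strong convexity gives $\|w\|\le2\|\nabla L_\eta(0)\|/\lambda\le C$.

Let $w^{[i]}$ be the minimizer under the constraint $w_i=0$. It does not depend on $W_i$. The only nonzero coordinate of $\nabla L_\eta(w^{[i]})$ is

$$
\frac{1+\eta t_3}N\sum_\mu\ell'(y_\mu,w^{[i]}\cdot z_\mu)\,\sigma(W_i\cdot g_\mu)+\eta\,\mathbb E_g\big[\sigma(W_i\cdot g)(t_1s+2t_2w^{[i]}\cdot z)\big].
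$$

This is an odd function of $W_i$. It is $C$-Lipschitz when the preceding norm bounds hold with feature $i$ removed, an event independent of $W_i$. As $W_i\sim\mathcal N(0,\Sigma_x/D)$, it is w.o.p. at most $C\log N/\sqrt N$ in absolute value.

By strong convexity, the same bound holds for $\|w-w^{[i]}\|$, hence for $|w_i|$. Finally, $W_i\cdot W^\top w^{[i]}$ is conditionally a centered Gaussian of variance $O(1/N)$. This bounds $(WW^\top w)_i$. ∎

Let $\rho_N$ be the failure probability in Lemma A1. Call $(W,\theta)$ *good* if the conditional failure probability is at most $\sqrt{\rho_N}$. By Markov's inequality, $(W,\theta)$ is good w.o.p. The variables below have moments bounded by powers of $N$, so exceptional events do not affect any $\prec$ estimate.

**Steps of the derivation.** In Sections A.2–A.5 we fix a good pair $(W,\theta)$ and take all expectations conditionally on it. Section A.2 proves Gaussian equivalence, A.3 computes the effect of one sample, A.4 derives and solves the saddle-point equations, and A.5 computes the fluctuations due to the training set. Section A.6 treats the randomness of $(W,\theta)$, and A.7 assembles the proof.

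### A.2 The anisotropic Gaussian equivalence theorem at second order

Consider maps from a standard Gaussian vector to $\mathbb R^n$, with $n=O(N)$. Let $\mathcal O$ be the class of odd maps whose Jacobian has operator norm $\prec1$. Let $\mathcal E$ be the class of even maps with the same Jacobian bound and with sup norm $\prec1$. For example, $\sigma(Wg)$ and $\sigma''(Wg)$ lie in $\mathcal O$, and $\sigma'(Wg)$ lies in $\mathcal E$.

> **Lemma A2 (parity).** If $U,U_1\in\mathcal O$ and $E\in\mathcal E$, then $v\cdot U\prec1$, $BU\in\mathcal O$, $E\odot U\in\mathcal O$ and $U\odot U_1\in\mathcal E$.

*Proof.* An odd function has mean zero, so (P) gives $v\cdot U\prec1$. In particular $\|U\|_\infty\prec1$. The Jacobian of $E\odot U$ is $\operatorname{diag}(E)\nabla U+\operatorname{diag}(U)\nabla E$, and similarly for $U\odot U_1$. ∎

Let $\tilde{\mathbb E}$ denote expectation when $(s,z)$ is replaced by a centered Gaussian vector with the same covariance.

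> **Proposition A3.** Let $w$ be deterministic and flat. Put $h=w\cdot z$, $M=c\cdot w$ and $Q=w^\top\Omega w$. Let $A=v\cdot z$, $A_j=v_j\cdot z$ and $q=z^\top Bz/N$. Let $\psi(s,y,h)$ be measurable and smooth in $h$, with each $\partial_h^j\psi$, $j\ge0$, polynomially bounded. Then:
>
> (a) $\mathbb E\psi=\tilde{\mathbb E}\psi+O_\prec(1/N)$ and $\mathbb E[A\psi]=\tilde{\mathbb E}[A\psi]+O_\prec(1/N)$.
>
> (b) $\mathbb E[A_1A_2\psi]=\tilde{\mathbb E}[A_1A_2\psi]+O_\prec(N^{-1/2})$.
>
> (c) $q-\mathbb Eq\prec N^{-1/2}$, $\operatorname{Cov}(q,\psi)\prec1/N$ and $\operatorname{Cov}(q,A\psi)\prec1/N$.
>
> (d) If $\|JW^\top Kw\|\ge1/C$, then $\mathbb P(sh\le0)=\pi^{-1}\arccos(M/\sqrt Q)+O_\prec(1/N)$.

*Proof.* **Step 1: three cancellations.** Let $g_1,g_2,\dots$ be images of one standard Gaussian vector under linear contractions. Call $b$ a *flat direction* in either of two cases:

- $b$ is a deterministic unit vector with $\|Wb\|_\infty\prec N^{-1/2}$, such as $\theta$;
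- $b=J\nabla h(g_j)$, where $g_j$ is standard.

In both cases $\sqrt N\,Wb\in\mathcal E$. In the second case, the Jacobian bound follows from $\|\nabla^2h\|\le C\|w\|_\infty\prec N^{-1/2}$. By (P), it then suffices to bound the entries of the mean $\sqrt N\,WJW^\top Kw$. These are $\prec1$ by flatness, the bound on $\|W\theta\|_\infty$, and $\|(K-\kappa_1)w\|\prec N^{-1/2}$.

Write $\sigma'_j=\sigma'(Wg_j)$ and $\sigma''_j=\sigma''(Wg_j)$. For flat directions $b,\tilde b$,

$$
\begin{aligned}
\nabla^2A(g_1)[b,\tilde b]&=v\cdot\big(\sigma''_1\odot Wb\odot W\tilde b\big)\prec1/N,\\
\nabla^2h(g_1)[b,J\nabla A(g_2)]&=v\cdot\big(\sigma'_2\odot WJW^\top(w\odot\sigma''_1\odot Wb)\big)\prec1/N,\\
\nabla q(g_1)\cdot J\nabla A(g_2)&=v\cdot\big(\sigma'_2\odot WJ\nabla q(g_1)\big)\prec1/N .
\end{aligned}\tag{10}
$$

Indeed, by Lemma A2 each vector paired with $v$ lies in $N^{-1}\mathcal O$. For the last line we used

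$$
N\nabla q=W^\top\big(\sigma'\odot(B+B^\top)z\big)\in\mathcal O .
$$

This also gives $\theta\cdot\nabla q\prec1/N$ and $\|\nabla q\|\prec N^{-1/2}$. We will further use

$$
\|\nabla^2A(g_1)\,b\|=\|W^\top(v\odot\sigma_1''\odot Wb)\|\prec N^{-1/2}. \tag{11}
$$

**Step 2: a covariance identity.** Let $\mathbb E_s$ denote expectation given $(s,y)$. With $g'$ an independent copy of $g$, put $g^t=s\theta+tJg+\sqrt{1-t^2}\,Jg'$ and

$$
\Gamma_{\varphi_1,\varphi_2}(g)=\int_0^1\mathbb E_{g'}\big[\nabla\varphi_1(g^t)\big]\cdot J\nabla\varphi_2(g)\,dt .
$$

The Gaussian covariance identity [22], applied to $Jg$, states that $\operatorname{Cov}_s(\varphi_1,\varphi_2)=\mathbb E_s\Gamma_{\varphi_1,\varphi_2}$. It involves no derivative of $\varphi_2$ in $s$.

Call $\varphi$ *$\rho$-inert* if $\nabla\varphi(g_1)\cdot b\prec\rho$ for $b=\theta$ and for $b=J\nabla h(g_2)$, uniformly over jointly Gaussian standard vectors $g_1,g_2$. For such a function,

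$$
\operatorname{Cov}(\varphi,\psi)\prec\rho . \tag{12}
$$

To see this, note that $\mathbb E_s\varphi-\mathbb E\varphi\prec\rho$ by (P) in the variable $s$, and that $\operatorname{Cov}_s(\varphi,\psi)=\mathbb E_s[\Gamma_{\varphi,h}\,\partial_h\psi]\prec\rho$.

The function $q$ is $1/N$-inert by Step 1. So is $\Gamma_{A,h}$: differentiating it along $b$ produces averages of the first two expressions in (10). Similarly, $\Gamma_{A_1,A_2}$ is $N^{-1/2}$-inert by (11), and $\|\nabla\Gamma_{A,h}\|\prec N^{-1/2}$.

**Step 3: proof of (a)–(c).** By (10), $\partial_s^2\,\mathbb E_sA\prec1/N$. Applying (P) twice shows that $\bar A=A-(v\cdot c)s$ satisfies $\mathbb E_s\bar A\prec1/N$. With $\Omega_\perp=\Omega-cc^\top$, it follows that

$$
\mathbb E\Gamma_{A_1,A_2}=\mathbb E\operatorname{Cov}_s(A_1,A_2)=v_1^\top\Omega_\perp v_2+O_\prec(1/N).
$$

The covariance identity and (12) now give

$$
\mathbb E[\bar A\psi]=v^\top\Omega_\perp w\;\mathbb E\,\partial_h\psi+O_\prec(1/N). \tag{13}
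$$

Let $S^2=Q-M^2=w^\top\Omega_\perp w$, and consider

$$
\mathbb E\,\psi\big(s,y,Ms+\sqrt t\,(h-Ms)+\sqrt{1-t}\,S\xi\big)
$$

with $\xi$ an independent standard Gaussian. By (13) with $A=h$, and integration by parts in $\xi$, its $t$-derivative is $t^{-1/2}O_\prec(1/N)$. Integrating over $[0,1]$ proves the first claim of (a). That error is linear in the bounds on $\partial_h^j\psi$ for $j\le3$. The second claim follows from the first and (13), which is exact under $\tilde{\mathbb E}$.

For (b), the covariance identity gives

$$
\mathbb E[\bar A_1\bar A_2\psi]=\mathbb E[\Gamma_{A_1,A_2}\psi]+\mathbb E[\Gamma_{A_1,h}\bar A_2\,\partial_h\psi]+O_\prec(1/N).
$$

Each $\Gamma$ may be replaced by its mean at cost $O_\prec(N^{-1/2})$, by (12) and (P) respectively. The result is the Gaussian integration by parts formula, and (a) concludes.

The first two claims of (c) follow from (P) and (12). For the third, $\mathbb E_sq-\mathbb Eq\prec1/N$, and by (10),

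$$
\operatorname{Cov}_s(q,A\psi)=\mathbb E_s\big[\Gamma_{q,A}\psi+\Gamma_{q,h}A\,\partial_h\psi\big]\prec1/N .
$$

**Step 4: proof of (d).** Let $e$ be the unit vector along $J\,\mathbb E\nabla h=JW^\top Kw$. It is a flat direction by Step 1. Write $g=g_0+s'e$ with $g_0\perp e$. Taylor's formula, (10) and (P) give

$$
h(g)=h(g_0)+s'\,\partial_eh(g_0)+O_\prec(1/N),\qquad \partial_eh(g_0)=\|JW^\top Kw\|+O_\prec(N^{-1/2}).
$$

Let $\mathcal F(t)=\mathbb P\big(s(h+t)\le0\big)$, and let $\Phi$ be the standard normal distribution function. Integrating over $s'$ shows that, uniformly in $t$,

$$
\mathcal F(t)=\mathbb E\Big[\mathbf 1\{\partial_eh(g_0)\ge\tfrac1{2C}\}\,\Phi\Big(-\operatorname{sign}(s)\frac{h(g_0)+t}{\partial_eh(g_0)}\Big)\Big]+O_\prec(1/N).
$$

The main term has bounded derivatives of every order. So does the Gaussian counterpart $\tilde{\mathcal F}$, because $S\ge\|JW^\top Kw\|$.

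Fix $\varepsilon>0$. Take a smooth compactly supported kernel of integral one whose first $\lceil1/\varepsilon\rceil$ moments vanish, and rescale it to width $N^{-\varepsilon}$. Convolution with it changes $\mathcal F$ and $\tilde{\mathcal F}$ by $O_\prec(1/N)$. The two convolved values at $0$ are $\mathbb E\psi$ and $\tilde{\mathbb E}\psi$, for a $\psi$ whose first three derivatives are $O(N^{3\varepsilon})$. By (a) they differ by $O_\prec(N^{-1+3\varepsilon})$. Since $\varepsilon$ is arbitrary and $\tilde{\mathcal F}(0)=\pi^{-1}\arccos(M/\sqrt Q)$, (d) follows. ∎

### A.3 Cavity formulation of the problem

In this section and the next, the factor $1+\eta t_3$ is absorbed into $\ell$. Let $w$ minimize $L_\eta$, let $H$ be the Hessian at $w$, and let $G=H^{-1}$.

Single out a sample $(y,z)$. A superscript $\circ$ refers to the problem without it. Write $\ell'''$ for the vector with entries $\ell'''(y_\nu,w^\circ\cdot z_\nu)$, indexed by the remaining samples. Put

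$$
d=w-w^\circ,\qquad h=w^\circ\cdot z,\qquad q_B=\frac{z^\top BG^\circ z}N,\qquad k^B=\frac{Z^\circ G^\circ B^\top z}N,\qquad k=k^I .
$$

Given the other samples, $\sqrt N\,k^B\in\mathcal O$. Lemma A2 therefore yields

$$
\|k^B\|_\infty\prec N^{-1/2},\qquad \ell'''\cdot(k\odot k\odot k^B)\prec1/N . \tag{14}
$$

> **Lemma A4.** Evaluate $u,a,\gamma$ at $(y,h,q_I)$. Then $\|Z^\circ d\|_\infty\prec N^{-1/2}$ and, in Euclidean norm,
> $$d=\frac aNG^\circ z-\frac{a^2}{2N}G^\circ Z^{\circ\top}(\ell'''\odot k\odot k)+O_\prec(N^{-3/2}). \tag{15}$$
> Up to errors $O_\prec(1/N)$,
> $$w\cdot z=u,\qquad z^\top Bd=a\,q_B,\qquad \ell''(y,w\cdot z)\,\frac{z^\top BGz}N=\gamma\,q_B . \tag{16}$$
> Deleting the sample changes each of $v\cdot w$, $w^\top Bw$, $\langle BG\rangle$ and $\epsilon_t(w)$ by $O_\prec(1/N)$.

*Proof.* Let $a_0=-\ell'(y,w\cdot z)$, so that $\nabla L_\eta^\circ(w)=a_0z/N$. Monotonicity of the gradient gives $a_0(w\cdot z-h)\ge0$. Convexity of $\ell$ then gives $|a_0|\le|\ell'(y,h)|\prec1$.

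Put $d_1=a_0G^\circ z/N$. By Taylor's formula,

$$
\|\nabla L^\circ_\eta(w^\circ+d_1)-a_0z/N\|\prec N^{-1/2}\|k\odot k\|\prec1/N .
$$

Strong convexity gives $\|d-d_1\|\prec1/N$. Hence $\|Z^\circ d-a_0k\|\prec N^{-1/2}$ and $\|Z^\circ d\|_\infty\prec N^{-1/2}$.

Expanding the exact equation once more gives

$$
d=d_1-N^{-1}G^\circ Z^{\circ\top}\varrho,\qquad \varrho_\nu=\tfrac12\ell'''_\nu(Z^\circ d)_\nu^2+O(|(Z^\circ d)_\nu|^3).
$$

The preceding bounds imply $\|\varrho-\frac12a_0^2\,\ell'''\odot k\odot k\|\prec1/N$. This is (15) with $a_0$ in place of $a$.

Multiplying by $z^\top B$ and using (14), we get $z^\top Bd=a_0q_B+O_\prec(1/N)$. For $B=I$ this reads

$$
w\cdot z+q_I\,\ell'(y,w\cdot z)=h+O_\prec(1/N).
$$

The proximal map is $1$-Lipschitz, so $w\cdot z=u+O_\prec(1/N)$ and $a_0=a+O_\prec(1/N)$.

Next, $H=H^\circ+N^{-1}Z^{\circ\top}\operatorname{diag}(\upsilon)Z^\circ+N^{-1}\ell''(y,w\cdot z)zz^\top$, where

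$$
\|\upsilon-a\,\ell'''\odot k\|\prec N^{-1/2},\qquad \|\upsilon\|_\infty\prec N^{-1/2}.
$$

Let $\tilde G$ be the inverse of the sum of the first two terms. In operator norm,

$$
\tilde G=G^\circ-N^{-1}G^\circ Z^{\circ\top}\operatorname{diag}(\upsilon)Z^\circ G^\circ+O_\prec(1/N).
$$

By (14), therefore,

$$
z^\top B\tilde Gz/N=q_B-\upsilon\cdot(k\odot k^B)+O_\prec(1/N)=q_B+O_\prec(1/N).
$$

The Sherman–Morrison formula gives the last claim of (16).

The same expansion gives $\langle BG\rangle-\langle BG^\circ\rangle=-N^{-1}\upsilon\cdot\iota+O_\prec(1/N)$, where $\iota_\nu=z_\nu^\top G^\circ BG^\circ z_\nu/N$. The vector $\iota$ has bounded entries and does not involve $z$. Lemma A2 gives $(\iota\odot\ell''')\cdot k\prec1$, so $\upsilon\cdot\iota\prec1$.

Finally, (15) gives $\|d\|^2\prec1/N$, and $v\cdot d\prec1/N$ for every bounded $v$ independent of $z$. A Taylor expansion at $w^\circ$ handles the other three observables. ∎

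By (B), these four observables lie within $O_\prec(N^{-1/2})$ of their means.

### A.4 Obtaining the saddle-point equations

In this section and the next, $f$ and $\tau$ are replaced by

$$
f_W(\omega)=c^\top(\lambda+\omega\Omega)^{-1}c,\qquad \tau_W(\omega)=\langle\Omega(\lambda+\omega\Omega)^{-1}\rangle .
$$

With $R=(\lambda+\hat V\Omega)^{-1}$, this means $f_k=c^\top R^k\Omega^{k-1}c$ and $\tau_k=\langle(R\Omega)^k\rangle$. Put $\bar w=\hat mRc$.

Regard $\hat m,\hat V,\hat q$ as functions of $p$ through the first line of (4). For the tilted problem, subtract $\eta t_1$ from $\hat m$ and add $2\eta t_2$ to $\hat V$. These functions are smooth up to the boundary of $\{Q\ge M^2,V\ge0\}$, since a derivative in $S^2$ acts as $\frac12\partial_h^2$ under the expectation. Define the residual

$$
\mathsf e(p)=p-\nabla\Xi(\hat p(p)).
$$

On bounded sets we have $\hat q\ge1/C$. Indeed, $a=0$ only if $\ell'(y,h)=0$, and the centered Gaussian $h$ charges every neighborhood of $0$.

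> **Lemma A5 (stability).** Let $\mathcal K$ be a compact convex subset of $\{Q>M^2,V>0\}$. There are constants $\varepsilon_0>0$ and $C$ such that, for large $N$,
> $$|p_1-p_2|\le C\,|\mathsf e(p_1)-\mathsf e(p_2)|$$
> whenever $p_1,p_2\in\mathcal K$ and $|\mathsf e(p_1)|,|\mathsf e(p_2)|\le\varepsilon_0$.

*Proof.* The property survives a small $C^1$ perturbation of $\mathsf e$, with other constants. We may therefore take $\eta=0$, so that $\hat V\ge0$. Write $\delta$ for the difference between the values at $p_1$ and $p_2$, using the same $(s,y,\xi)$ for both. Set

$$
\mathcal B=\delta M\,\delta(\hat m-\hat VM)-\delta S\,\delta(\hat VS)+\delta\sqrt{\hat q}\;\delta(V\sqrt{\hat q}).
$$

We have $u=Ms+S\xi+Va$, $\mathbb E[sa]=\hat m-\hat VM$ and $\mathbb E[\xi a]=-\hat VS$. By Cauchy–Schwarz, $\mathbb E[\delta a\,\delta(Va)]\ge\delta\sqrt{\hat q}\,\delta(V\sqrt{\hat q})$. As $\ell'$ is nondecreasing and Lipschitz,

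$$
\mathcal B\le\mathbb E[\delta a\,\delta u]\le-\mathbb E(\delta a)^2/C . \tag{17}
$$

Now let $\zeta\sim\mathcal N(0,\Omega/N)$ and $\mathsf w=R(\hat mc+\sqrt{\hat q}\,\zeta)$. Introduce the positive semidefinite form

$$
[\mathsf w_1,\mathsf w_2]=\mathbb E\,\mathsf w_1^\top\Omega\mathsf w_2-(c\cdot\mathbb E\mathsf w_1)(c\cdot\mathbb E\mathsf w_2).
$$

The point $\tilde p=p-\mathsf e(p)$ satisfies $\tilde M=c\cdot\mathbb E\mathsf w$, $\tilde S^2=[\mathsf w,\mathsf w]$ and $\tilde V\sqrt{\hat q}=\mathbb E\,\zeta\cdot\mathsf w$.

Take the difference of the identities $\lambda\mathsf w=\hat mc-\hat V\Omega\mathsf w+\sqrt{\hat q}\,\zeta$ at the two points, and pair it with $\delta\mathsf w$. Using $[\mathsf w_1,\mathsf w_2]\le\tilde S_1\tilde S_2$, we get

$$
\lambda\,\mathbb E\|\delta\mathsf w\|^2\le\tilde{\mathcal B}. \tag{18}
$$

Here $\tilde{\mathcal B}$ is $\mathcal B$ with $(M,S,V)$ replaced by $(\tilde M,\tilde S,\tilde V)$ and the hatted variables unchanged.

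The formulas for $\tilde p$, together with $\hat q\ge1/C$ and $|\delta\sqrt{\hat q}|^2\le\mathbb E(\delta a)^2$, give

$$
|\delta\tilde p|^2\le C\big(\mathbb E\|\delta\mathsf w\|^2+\mathbb E(\delta a)^2\big)\le C(\tilde{\mathcal B}-\mathcal B).
$$

The second inequality is the sum of (17) and (18). Every factor in $\mathcal B$ and $\tilde{\mathcal B}$ is $O(|\delta p|)$. By smoothness, corresponding factors differ by $O(|\delta\mathsf e|+\varepsilon_0|\delta p|)$. Hence

$$
|\delta p-\delta\mathsf e|^2\le C|\delta p|\,(|\delta\mathsf e|+\varepsilon_0|\delta p|),
$$

which proves the lemma for small $\varepsilon_0$. ∎

In particular, the Jacobian of $\mathsf e$ has a bounded inverse at interior points where $|\mathsf e|<\varepsilon_0$. The second derivatives of $\mathsf e$ are bounded. By the inverse function theorem, a point at fixed distance from $\partial\mathcal K$ with small residual lies within $C|\mathsf e(p)|$ of a zero. That zero is unique in $\mathcal K$.

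We now derive the equations. Let $\mathbb E_\mu$ denote expectation over sample $\mu$. For a family $(\chi_\mu)$ of random variables, put

$$
\mathcal N[\chi]=\frac1N\sum_\mu(\chi_\mu-\mathbb E_\mu\chi_\mu).
$$

Inside $\mathcal N$, the symbols $z,w^\circ,a,\gamma,u,q_B$ refer to the cavity at sample $\mu$. Let

$$
\mathbf p=(\mathbf M,\mathbf Q,\mathbf V)=(c\cdot w,\;w^\top\Omega w,\;\langle\Omega G\rangle).
$$

Fix a bounded deterministic reference point $p$, which determines $\hat m,\hat V,\hat q$ and $R$. Write $\delta\hat V=\hat V(\mathbf p)-\hat V$, and similarly $\delta\hat m$ and $\delta\hat q$. We claim that, up to errors $O_\prec(1/N)$,

$$
\begin{aligned}
v\cdot w&=\hat m(\mathbf p)\,v^\top Rc-\delta\hat V\,v^\top R\Omega w+\mathcal N[a\,z^\top Rv],\\
w^\top Bw&=\hat m(\mathbf p)\,c^\top RBw+\hat q(\mathbf p)\langle\Omega RBG\rangle-\delta\hat V\,w^\top\Omega RBw+\mathcal N[a\,z^\top RBw^\circ+a^2q_{RB}],\\
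\langle BG\rangle&=\langle RB\rangle-\delta\hat V\langle\Omega RBG\rangle-\mathcal N[\gamma\,q_{RB}],\\
\epsilon_t&=T(\mathbf p)+\mathcal N[\ell(y,u)]\qquad(\text{for }\eta=0).
\end{aligned}\tag{19}
$$

For the first two lines, pair the stationarity condition

$$
(\lambda+2\eta t_2\Omega)w+\eta t_1c=-\frac1N\sum_\mu\ell'(y_\mu,w\cdot z_\mu)z_\mu
$$

with $Rv$ and with $RBw$. For the third, expand $H$ in $\langle RBGH\rangle=\langle RB\rangle$. Then apply (16) to each summand, and likewise to $\epsilon_t$.

It remains to compute the means $\mathbb E_\mu$. Expand the summands to first order in $q_I$ and $q_{RB}$ around their means. By Proposition A3(c), both the linear terms and the remainders contribute $O_\prec(1/N)$. Proposition A3(a) then gives, with the same error,

$$
\begin{gathered}
\mathbb E_\mu[a\,v\cdot z]=v\cdot\big((\mathbb E[sa]+\mathbf M^\circ\,\mathbb E\gamma)\,c-\mathbb E\gamma\;\Omega w^\circ\big),\\
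\mathbb E_\mu[a^2q_B]=\mathbb Ea^2\,\langle\Omega BG^\circ\rangle,\qquad \mathbb E_\mu[\gamma q_B]=\mathbb E\gamma\,\langle\Omega BG^\circ\rangle,\qquad \mathbb E_\mu\ell(y,u)=T(\mathbf p^\circ).
\end{gathered}
$$

The scalar expectations on the right are taken at $\mathbf p^\circ$. By Lemma A4, the superscripts $\circ$ can be removed at cost $O_\prec(1/N)$. This proves (19).

> **Proposition A6.** For large $N$, the residual $\mathsf e$ has a zero $p_W$ in a fixed compact subset of $\{Q>M^2,V>0\}$. At this zero, up to errors $O_\prec(N^{-1/2})$,
> $$v\cdot w=v\cdot\bar w,\qquad w^\top Bw=\bar w^\top B\bar w+\hat q\langle BR\Omega R\rangle,\qquad \langle BG\rangle=\langle BR\rangle ,$$
> and $\epsilon_t=T(p_W)$ when $\eta=0$. The expectations of all these errors are $O_\prec(1/N)$.

*Proof.* Use the reference point $\bar p=\mathbb E\mathbf p$, which is bounded and satisfies $\bar Q\ge\bar M^2$. Since $\mathbf p-\bar p\prec N^{-1/2}$, Taylor's formula shows that $\delta\hat m,\delta\hat V,\delta\hat q$ have means $O_\prec(1/N)$. Their covariances with the observables in (19) are also $O_\prec(1/N)$, and $\mathcal N[\chi]$ has mean zero.

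Take expectations in lines one, three, two and four of (19), in this order. We obtain the stated formulas in expectation, evaluated at $\bar p$, with error $O_\prec(1/N)$. The choices $v=c$ and $B=\Omega$ give $\mathsf e(\bar p)\prec1/N$.

Since $\langle\Omega\rangle\ge1/C$ and $\Omega\succeq cc^\top$, it follows that

$$
\bar V=\tau_1+o(1)\ge1/C,\qquad \bar Q-\bar M^2\ge\hat q\tau_2-o(1)\ge1/C .
$$

Lemma A5 now gives a zero $p_W=\bar p+O_\prec(1/N)$. Concentration gives the remaining claims. ∎

Apply this with $B=KWJW^\top K$. We have $0\preceq B\preceq\Omega$, and $\langle B\rangle\ge1/C$ by (A2). Hence $\langle BR\Omega R\rangle\ge\langle B^2\rangle/C\ge1/C$, so $\|JW^\top Kw\|\ge1/C$ w.o.p. For $\eta=0$, Proposition A3(d) then gives

$$
\epsilon_g=\pi^{-1}\arccos\big(\mathbf M/\sqrt{\mathbf Q}\big)+O_\prec(1/N). \tag{20}
$$

### A.5 Fluctuations due to the training set

Unmarked quantities now refer to $\eta=0$ and to the point $p_W$, and $X$ stands for $X(\hat w)$. Define the dotted variables by (6), with $\nabla\mathsf x$ in place of $\nabla\epsilon^{\rm th}$. Let $\mathcal V_W$ be the resulting value of (7), with $t_3$ in place of $n_t$.

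The tilt adds $\eta\,\mathsf x+O(\eta^2)$ to $\Psi$. By the implicit function theorem, the dotted variables are the $\eta$-derivatives at $0$ of the tilted solution, whose second derivatives are bounded. In particular,

$$
\begin{gathered}
\dot{\bar w}=\dot{\hat m}Rc-\dot{\hat V}R\Omega\bar w,\qquad \dot M=c\cdot\dot{\bar w},\qquad \dot V=-\tau_2\dot{\hat V},\\
\tfrac12\dot Q=\bar w^\top\Omega\dot{\bar w}+\tfrac12\dot{\hat q}\tau_2-\hat q\dot{\hat V}\tau_3 .
\end{gathered}\tag{21}
$$

> **Proposition A7.** The variable $\mathcal X=\sqrt N\,(X-\mathsf x(p_W))$ satisfies $\mathbb E\mathcal X\prec N^{-1/2}$ and, for each integer $j\ge1$,
> $$\mathbb E\mathcal X^{j+1}=j\,\mathcal V_W\,\mathbb E\mathcal X^{j-1}+O_\prec(N^{-1/4}).$$

*Proof.* The first claim, and the bound $\mathcal X\prec1$, follow from Proposition A6.

**Step 1: linearization.** Write $O_1\doteq O_2$ if $O_1-O_2=\mathcal N[\chi]+O_\prec(1/N)$ for some family $\chi_\mu\prec N^{-1/2}$. Use (19) with reference point $p_W$. A product of two fluctuations is $O_\prec(1/N)$, and $q_B=\langle BR\Omega\rangle+O_\prec(N^{-1/2})$. Thus

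$$
\begin{aligned}
\mathbf M-M&\doteq f_1\delta\hat m-\hat mf_2\delta\hat V+\mathcal N[\chi_M],\\
\mathbf Q-Q&\doteq2\hat mf_2\delta\hat m+\tau_2\delta\hat q-2(\hat m^2f_3+\hat q\tau_3)\delta\hat V+\mathcal N[\chi_Q],\\
\mathbf V-V&\doteq-\tau_2\delta\hat V+\mathcal N[\chi_V],
\end{aligned}
$$

where

$$
\chi_M=a\,z^\top Rc,\qquad \chi_Q=a\,z^\top R\Omega(w^\circ+\bar w)+\tau_2a^2-\hat q\tau_3\gamma,\qquad \chi_V=-\tau_2\gamma .
$$

For $\mathbf Q$, we used lines one and three of (19) to expand $c^\top R\Omega w$ and $\langle\Omega R\Omega G\rangle$.

These three relations say that $\mathsf e'(p_W)(\mathbf p-p_W)\doteq\mathcal N[(\chi_M,\chi_Q,\chi_V)]$. Since $\mathsf e'=I+\Xi''\Psi''$, the definition (6) reads

$$
\mathsf e'(p_W)^\top\dot{\hat p}=-\nabla\mathsf x . \tag{22}
$$

Combining this with the last line of (19) gives $X-\mathsf x(p_W)\doteq\mathcal N[\chi]$, where

$$
\begin{gathered}
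\chi=t_3\ell(y,u)-a\,z\cdot b-\tfrac12\dot Va^2+\Lambda\gamma,\\
b=\dot{\bar w}-\tfrac12\dot{\hat V}R\Omega(w^\circ-\bar w),\qquad \Lambda=\tfrac12\big(\dot{\hat q}\tau_2-\hat q\dot{\hat V}\tau_3\big).
\end{gathered}\tag{23}
$$

The variable $\mathcal X^\circ$ does not involve sample $\mu$, and $N(X-X^\circ)\prec1$. Expanding $\mathcal X^j$ around $\mathcal X^\circ$ and using exchangeability of the samples gives

$$
\mathbb E\mathcal X^{j+1}=j\,\mathbb E\Big[\operatorname{Cov}_\mu\big(\chi,N(X-X^\circ)\big)\,(\mathcal X^\circ)^{j-1}\Big]+O_\prec(N^{-1/2}). \tag{24}
$$

It remains to show that this covariance equals $\mathcal V_W+O_\prec(N^{-1/4})$.

**Step 2: the effect of one sample on $X$.** With derivatives taken at $w^\circ$, put

$$
\dot w=-G^\circ\nabla X^\circ,\qquad \dot H=\nabla^2X^\circ+N^{-1}Z^{\circ\top}\operatorname{diag}(\ell'''\odot Z^\circ\dot w)Z^\circ .
$$

Expand $X^\circ(w^\circ+d)$ to second order and insert (15). The cubic remainder is $O(\|Z^\circ d\|_\infty^3)\prec N^{-3/2}$. We obtain

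$$
N(X-X^\circ)=t_3\ell(y,u)-a\,z\cdot\dot w+\frac{a^2}{2N}z^\top G^\circ\dot HG^\circ z+O_\prec(N^{-1/2}). \tag{25}
$$

We identify the last two terms through the tilt $\eta=N^{-1/4}$. Let $\check w=(w_\eta^\circ-w^\circ)/\eta$. Strong convexity gives $\|\check w\|\le C$.

We claim that $\|Z^\circ\check w\|_\infty\prec1$. Let $w_\eta^{(\nu)}$ be the minimizer with only sample $\nu$ deleted, and let $u_\eta$ be the map (1) for the tilted loss. By Lemma A4 and Proposition A6,

$$
z_\nu\cdot w_\eta^\circ=z_\nu\cdot w_\eta+O_\prec(N^{-1/2})=u_\eta\big(y_\nu,\,z_\nu\cdot w_\eta^{(\nu)},\,V_\eta\big)+O_\prec(N^{-1/2}),
$$

and the same holds without the tilt. The vector $w_\eta^{(\nu)}-w_0^{(\nu)}$ has norm $O(\eta)$ and is independent of $z_\nu$. Also $V_\eta-V=O(\eta)$. The right side therefore changes by $O_\prec(\eta)$ under the tilt, which proves the claim.

Taylor expansion of $\nabla L_\eta^\circ(w_\eta^\circ)=0$ now gives $\|\check w-\dot w\|\prec\eta$. Both vectors are independent of $z$, so $z\cdot(\check w-\dot w)\prec\eta$. Likewise $\|H_\eta^\circ-H^\circ\|\prec\eta$, and

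$$
H_\eta^\circ-H^\circ-\eta\dot H=N^{-1}Z^{\circ\top}\operatorname{diag}(\varrho)Z^\circ,\qquad \|\varrho\|\prec\sqrt N\,\eta^2 .
$$

Since $\varrho\cdot(k\odot k)\prec\eta^2$, the resolvent expansion gives

$$
N^{-1}z^\top(G_\eta^\circ-G^\circ)z=-\eta\,N^{-1}z^\top G^\circ\dot HG^\circ z+O_\prec(\eta^2).
$$

The left side equals $V_\eta-V+O_\prec(N^{-1/2})=\eta\dot V+O_\prec(\eta^2)$. Hence (25) becomes

$$
N(X-X^\circ)=t_3\ell(y,u)-a\,z\cdot\check w-\tfrac12\dot Va^2+O_\prec(N^{-1/4}). \tag{26}
$$

**Step 3: the covariance.** In this step we omit errors $O_\prec(N^{-1/4})$. For symmetric $B$,

$$
2\eta\,w^{\circ\top}B\check w=w_\eta^{\circ\top}Bw_\eta^\circ-w^{\circ\top}Bw^\circ+O(\eta^2).
$$

Proposition A6, applied with and without the tilt, therefore determines all the overlaps that we need. Using (21), we find

$$
\begin{gathered}
c\cdot\check w=c\cdot b=\dot M,\qquad w^{\circ\top}\Omega\check w=\tfrac12\dot Q,\qquad w^{\circ\top}\Omega b=\tfrac12\dot Q-\Lambda,\\
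b^\top\Omega\check w=\dot{\bar w}^\top\Omega\dot{\bar w}-\tfrac14\dot{\hat V}\dot{\hat q}\,\tau_3+\tfrac12\hat q\dot{\hat V}^2\tau_4 .
\end{gathered}
$$

In (23) and (26) we may replace $q_I$ by $V$. By Proposition A3(a,b), we may also treat $(s,z)$ as Gaussian when computing their covariance. Then $h=Ms+S\xi$ and

$$
z\cdot\check w=\dot Ms+\dot S\xi+\xi_1,\qquad z\cdot b=\dot Ms+(\dot S-\Lambda/S)\xi+\xi_2 .
$$

The pair $(\xi_1,\xi_2)$ is centered and independent of $(s,y,\xi)$, with

$$
\mathbb E\xi_1\xi_2=b^\top\Omega\check w-\dot M^2-\dot S^2+\Lambda\dot S/S .
$$

Since $\gamma=-\partial_\xi a/S$, the two variables are

$$
N(X-X^\circ)=Y-a\xi_1,\qquad \chi=Y+\frac\Lambda S(\xi a-\partial_\xi a)-a\xi_2 .
$$

After integration by parts in $\xi$, their covariance is

$$
\operatorname{Var}Y+\frac\Lambda S\,\mathbb E[a\,\partial_\xi Y]+\hat q\,\mathbb E\xi_1\xi_2 .
$$

Now $Y$ is the $\eta$-derivative of the minimum in (1), for the tilted loss and along the tilted solution. The $\xi$-derivative of that minimum is $-S_\eta a_\eta$. Consequently $\mathbb E[a\,\partial_\xi Y]=-\dot S\hat q-S\dot{\hat q}/2$, and the covariance equals

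$$
\operatorname{Var}Y-\tfrac12\Lambda\dot{\hat q}+\hat q\,\big(b^\top\Omega\check w-\dot M^2-\dot S^2\big).
$$

The two terms containing $\tau_3$ cancel. By (21),

$$
\dot{\bar w}^\top\Omega\dot{\bar w}=\dot{\hat m}^2f_2-2\hat m\dot{\hat m}\dot{\hat V}f_3+\hat m^2\dot{\hat V}^2f_4 .
$$

This gives (7), and (24) concludes the proof. ∎

### A.6 Random matrix estimates for the teacher and the features

Now $(W,\theta)$ is random, and $f,\tau$ again denote (3). Put

$$
\mathcal G=(I+\alpha W^\top W)^{-1},\qquad \mathcal A(\omega)=(\varpi I-\mathcal G)/\omega .
$$

> **Lemma A8.** The following estimates hold uniformly for $\omega,\omega'\in[0,C]$. They remain valid after any fixed number of differentiations.
> $$\tau_W-\tau\prec\frac1N,\qquad f_W-f-\vartheta^\top\mathcal A\vartheta\prec\frac1N,\qquad \overline{\operatorname{tr}}(\Theta\mathcal A)\prec\frac1N,$$
> $$\frac{2N}D\,\overline{\operatorname{tr}}\big[\Theta\mathcal A(\omega)\Theta\mathcal A(\omega')\big]=\mathcal C(\omega,\omega')+O_\prec(N^{-1/2}).$$

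*Proof.* All the functions involved have derivatives of every order bounded by $O_\prec(1)$. For $m$, this holds because the $m$-derivative of the left side of (2) is at least one. The denominator in (8) is bounded below in Step 3.

Pointwise estimates thus become uniform by a net argument. They pass to derivatives by the interpolation inequality

$$
\|\varphi\|_{C^j}\le C\|\varphi\|_\infty^{1-j/n}\|\varphi\|_{C^n}^{j/n},
$$

with $n$ large. They survive division by $\omega$, since $\varphi(\omega)/\omega=\int_0^1\varphi'(t\omega)\,dt$ when $\varphi(0)=0$. So it suffices to argue pointwise.

**Step 1: linearizing $\Omega$.** Let $\Omega_0=\kappa_1^2WW^\top+\kappa_\star^2I$, $c_0=\kappa_1W\theta$ and $\mathsf D=\operatorname{diag}(\|W_i\|^2-r)$. Then $\|\mathsf D\|\prec N^{-1/2}$ and $\operatorname{tr}\mathsf D\prec1$.

For $i\ne j$ and fixed row norms, $\Omega_{ij}$ is an odd function of $W_i\cdot W_j$. By Gaussian integration by parts, its derivative at zero is $K_{ii}K_{jj}$ and its third derivative is bounded. So, for bounded scalars $k_1,k_2$ and up to $O_\prec(1/N)$ in operator norm,

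$$
K=\kappa_1I+k_1\mathsf D,\qquad \Omega=KWW^\top K+\kappa_\star^2I+k_2\mathsf D+\mathsf E,\qquad \|\mathsf E\|_F\prec N^{-1/2}.
$$

Replacing $(\Omega,c)$ by $(\Omega_0,c_0)$ changes $f_W$ by a quadratic form in $\theta$, whose matrix depends only on $W$ and has norm $\prec N^{-1/2}$. By (P), this form equals the normalized trace of that matrix against $\Theta$, up to $O_\prec(1/N)$.

Expand this trace, and $\tau_W$, to first order in $\mathsf D$ and $\mathsf E$. The remainders are $O_\prec(1/N)$. The linear terms have the form $\overline{\operatorname{tr}}(\mathsf E\mathsf A)$ or $\overline{\operatorname{tr}}(\mathsf D\mathsf A)$, where $\mathsf A$ is a product of the matrices $WW^\top$, $W\Theta W^\top$ and $(\lambda+\omega\Omega_0)^{-1}$.

Terms of the first kind are $O_\prec(1/N)$ by Cauchy–Schwarz. For the second kind, the entries $\mathsf A_{ii}$ have a common mean by exchangeability, and fluctuate by $O_\prec(N^{-1/2})$ by (P). The two bounds on $\mathsf D$ then give $O_\prec(1/N)$.

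Thus, up to $O_\prec(1/N)$,

$$
f_W=\frac{1-\theta^\top\mathcal G\theta}\omega=f+\theta^\top\mathcal A\theta,\qquad \tau_W=\frac1{N\omega}\Big(P-\lambda\,\frac{P-D+\operatorname{tr}\mathcal G}{\lambda+\omega\kappa_\star^2}\Big). \tag{27}
$$

**Step 2: one resolvent.** Let $\mathcal G_i$ be $\mathcal G$ with row $i$ of $W$ removed. The Sherman–Morrison formula gives

$$
\overline{\operatorname{tr}}B=\overline{\operatorname{tr}}(B\mathcal G)+\frac\alpha D\sum_i\frac{W_i^\top B\mathcal G_iW_i}{1+\alpha W_i^\top\mathcal G_iW_i}.
$$

The form $W_i^\top B\mathcal G_iW_i$ has mean $\mathbb E\,\overline{\operatorname{tr}}(\Sigma_xB\mathcal G)+O(1/N)$ and fluctuations $O_\prec(N^{-1/2})$. The mean of each ratio is therefore the ratio of the means, up to $O_\prec(1/N)$. With

$$
\bar m=\frac{\alpha P/D}{1+\alpha\,\mathbb E\,\overline{\operatorname{tr}}(\Sigma_x\mathcal G)},
$$

we obtain $\mathbb E\,\overline{\operatorname{tr}}(B\mathcal G)=\overline{\operatorname{tr}}\big[B(I+\bar m\Sigma_x)^{-1}\big]+O_\prec(1/N)$.

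Taking $B=\Sigma_x$ shows that $\bar m$ solves (2) up to $O_\prec(1/N)$. Hence $\bar m=m+O_\prec(1/N)$. The gradient of $\overline{\operatorname{tr}}(B\mathcal G)$ with respect to $F$ has norm $O_\prec(1/N)$, so (P) gives

$$
\overline{\operatorname{tr}}(B\mathcal G)=\overline{\operatorname{tr}}(B\Pi)+O_\prec(1/N). \tag{28}
$$

With (27), this proves the first and third estimates. It also gives $\vartheta^\top\mathcal A\vartheta\prec N^{-1/2}$. Since $\|\vartheta\|^2=1+O_\prec(N^{-1/2})$, we may replace $\theta$ by $\vartheta$ in $\theta^\top\mathcal A\theta$, which proves the second estimate.

**Step 3: two resolvents.** Let $\mathcal H=\mathcal G\Theta\mathcal G'$, where $\mathcal G'$ corresponds to $\omega'$. Multiply $(I+\alpha W^\top W)\mathcal H=\Theta\mathcal G'$ on the right by $B$ and take the trace. In each term $W_i^\top\mathcal HBW_i$, remove row $i$ from both resolvents by Sherman–Morrison. Replacing the quadratic forms by traces gives, up to $O_\prec(N^{-1/2})$,

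$$
\overline{\operatorname{tr}}(\Theta\Pi'B)=\overline{\operatorname{tr}}\big[\mathcal HB(I+m\Sigma_x)\big]-\frac DP\,mm'\;\overline{\operatorname{tr}}(\mathcal H\Sigma_x)\;\overline{\operatorname{tr}}(\Pi'B\Sigma_x).
$$

The choice $B=\Sigma_x\Pi$ determines $\overline{\operatorname{tr}}(\mathcal H\Sigma_x)$. Its coefficient is bounded below, because $m'\Sigma_x\Pi'\preceq I$ and (2) imply

$$
\frac PD-mm'\,\overline{\operatorname{tr}}(\Sigma_x^2\Pi\Pi')\ge\frac{P/D}{1+\alpha\,\overline{\operatorname{tr}}(\Sigma_x\Pi)} .
$$

The choice $B=\Theta\Pi$ then determines $\overline{\operatorname{tr}}(\mathcal H\Theta)$. Together with (28), this gives (8). ∎

### A.7 Proof of Theorem 1

**Existence and uniqueness.** Let $\mathsf e_*$ be the residual of (4), built from $f$ and $\tau$. By Lemma A8, $\mathsf e-\mathsf e_*\prec N^{-1/2}$ in $C^2(\mathcal K)$ at $\eta=0$. Choosing a typical good pair shows that, for large $N$, Lemma A5 holds for $\mathsf e_*$ and that $p_W$ is an approximate zero of $\mathsf e_*$. So $\mathsf e_*$ has a zero $p^*$ in a fixed compact set, with a bounded inverse Jacobian. This zero is unique in any given $\mathcal K$ once $N$ is large.

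Now replace $(N,P,D,\Sigma_x,\Sigma_\beta)$ by $(nN,nP,nD,\Sigma_x\otimes I_n,\Sigma_\beta\otimes I_n)$. This *replication* preserves the assumptions and leaves (2)–(9) unchanged. Letting $n\to\infty$ gives existence, global uniqueness and the bound on the inverse at every size.

**Decomposition of the error.** Choose $(t_1,t_2)$ to be the gradient of $n_g\pi^{-1}\arccos(M/\sqrt Q)$ at $p^*$, and $t_3=n_t$. Then $\nabla\mathsf x(p^*)=\nabla\epsilon^{\rm th}(p^*)$.

Stability gives $p_W-p^*\prec N^{-1/2}$. Consequently $\mathcal V_W=\mathcal V_{\rm data}+O_\prec(N^{-1/2})$. Linearizing $\mathsf e(p_W)=0$ and using Lemma A8 gives

$$
\mathsf e_*'(p^*)(p_W-p^*)=\big(\hat m\,\vartheta^\top\mathcal A\vartheta,\;-\hat m^2\,\vartheta^\top\partial_\omega\mathcal A\,\vartheta,\;0\big)\big|_{\omega=\hat V}+O_\prec(1/N).
$$

Put $\mathcal A_*=\mathcal D_\omega\mathcal A|_{\omega=\hat V}$. As in (22), we deduce

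$$
\mathsf x(p_W)-\mathsf x(p^*)=-\vartheta^\top\mathcal A_*\vartheta+O_\prec(1/N).
$$

Linearizing (20) around $p^*$ then yields

$$
\sqrt N(\epsilon-\epsilon^*)=\mathcal X+\mathcal Y+O_\prec(N^{-1/2}),\qquad \mathcal Y=-\sqrt N\,\vartheta^\top\mathcal A_*\vartheta . \tag{29}
$$

We set $\mathcal X=0$ on pairs that are not good.

**Bias.** We have $\mathbb E[\mathcal X\mid W,\vartheta]\prec N^{-1/2}$ by Proposition A7. By Lemma A8,

$$
\mathbb E[\mathcal Y\mid W]=-\sqrt N\,\overline{\operatorname{tr}}(\Theta\mathcal A_*)\prec N^{-1/2}.
$$

Part 2 follows from (29).

**Moments.** Given $W$, the variable $\mathcal Y$ is a Gaussian quadratic form. Its $j$-th cumulant is

$$
2^{j-1}(j-1)!\,(-\sqrt N/D)^j\operatorname{tr}\big[(\Theta\mathcal A_*)^j\big].
$$

For $j=2$ this is $\mathcal V_{\rm teacher}+O_\prec(N^{-1/2})$, by Lemma A8. For $j\ge3$ it is $O_\prec(N^{-1/2})$.

Given $(W,\vartheta)$, the moments of $\mathcal X$ obey the Gaussian recursion with variance $\mathcal V_{\rm data}$, up to $O_\prec(N^{-1/4})$. In particular, both variances are within $o(1)$ of nonnegative quantities. Replication shows that they are nonnegative, which completes part 1.

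Since $\mathcal Y$ is a function of $(W,\vartheta)$, expanding $(\mathcal X+\mathcal Y)^k$ and conditioning proves part 3.

**The Gaussian equivalent model.** Here $z$ is a linear function of the Gaussian vector $(g,g')$, so $z\in\mathcal O$, $\Omega=\Omega_0$ and $c=c_0$. Parts (a), (b) and (d) of Proposition A3 are exact for every $w\neq0$. The proof of (c) uses only that $N\nabla q\in\mathcal O$. Thus flatness is not needed, Step 1 of Lemma A8 is immediate, and the rest of the proof is unchanged. ∎

### A.8 Proof of Proposition 3

Suppose that $\mathcal V\to0$ along a sequence of admissible problems. By replication we may assume $N\to\infty$. Pass to a subsequence along which the aspect ratios, all scalar parameters and the spectral law of $\Sigma_x$ converge. We use the same letters for the limits. Both $\mathcal V_{\rm data}$ and $\mathcal V_{\rm teacher}$ tend to zero.

**First, $\hat m\ne0$.** Otherwise $M=0$, and (4) gives

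$$
\hat m=\tfrac12\,\mathbb E[sy]\;\mathbb E\big[a(1,S\xi,V)-a(-1,S\xi,V)\big].
$$

The first expectation is positive because $\Delta<1/2$. The second is positive because $\ell'(1,\cdot)<\ell'(-1,\cdot)$ implies $u(1,h,V)>u(-1,h,V)$, and $a=(u-h)/V$. This is a contradiction.

**Next, $\dot{\hat m}=\dot{\hat V}=0$.** Since $\Theta\succeq I/C$, Lemma A8 shows that $\overline{\operatorname{tr}}\,\mathcal A_*^2\to0$ in probability. Up to a multiple of the identity, $\mathcal A_*=\varphi(W^\top W)$, where

$$
\varphi(x)=\mathcal D_\omega\,\frac{\kappa_1^2x}{\lambda+\omega(\kappa_\star^2+\kappa_1^2x)}\bigg|_{\omega=\hat V}.
$$

The spectral law of $W^\top W$ converges to a generalized Marchenko–Pastur law. That law has positive mean and a continuous density on $(0,\infty)$ [27], so its support is infinite. The limiting rational function $\varphi$ is constant on this support, and $\varphi(0)=0$. Hence $\varphi\equiv0$, that is,

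$$
\hat m\dot{\hat m}(\lambda+\hat Vx)=\tfrac12\hat m^2\dot{\hat V}x\qquad\text{for all }x .
$$

As $\hat m\ne0$ and $\lambda>0$, the claim follows.

**Finally, $\mathcal V_{\rm data}>0$.** We now have $\dot M=\dot V=0$ and $2S\dot S=\dot Q=\tau_2\dot{\hat q}$. Since $\nabla\epsilon^{\rm th}\ne0$, (6) forces $\dot{\hat q}\ne0$. The last coordinate of (6) and Gaussian integration by parts give

$$
\dot{\hat q}=\dot S\,\partial_S\mathbb Ea^2=\frac{\dot S}S\,\mathbb E\big[a^2(\xi^2-1)\big].
$$

Moreover $Y=-\dot Sa\xi$ and $\mathbb E[a\xi]=-S\hat V$. Substituting into (7),

$$
\mathcal V_{\rm data}=\dot S^2\,\mathbb E\big[a^2(\xi^2-1)\big]-\dot S^2S^2\hat V^2-\tfrac14\dot{\hat q}^2\tau_2=\tfrac14\dot{\hat q}^2\tau_2\,\big(1-\hat V^2\tau_2\big).
$$

The $\tau_k$ are limits of $\langle(R\Omega)^k\rangle$. Hence $\tau_2>0$ and

$$
\hat V^2\tau_2\le\hat V\tau_1=\mathbb E[V\gamma]<1 .
$$

So $\mathcal V_{\rm data}>0$ in the limit, contradicting $\mathcal V\to0$. ∎
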